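\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\setlist[enumerate]{label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the Functions of Spike Timing that Spiking Neural Networks Can Compute}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Spiking neural networks (SNNs) are meant to compute with the precise timing of spikes. The known representation theorems for SNNs acting on unbounded spike trains, however, concern functions that depend only on the order of the spikes. We determine which functions of the intervals between spikes a feedforward leaky integrate-and-fire network with real weights can represent. A function with finite memory is representable if and only if its decision regions are polyhedral in exponential time, right-continuous, and entered and left a bounded number of times as the intervals grow. All other functions can be approximated, and for those given by exponential polynomials we prove a dichotomy. Either a fixed network has error zero, or the optimal error with $L$ layers and $N$ neurons is $2^{-\Theta(\min\{L\log N,\sqrt{N\log N}\})}$. No network can decide which of two intervals is longer, and for three input spikes the optimal error at each fixed depth $L$ has exact order $N^{1-L}$. For smooth decision boundaries we find the optimal approximation rate up to constants. As an application, SNNs learn such boundaries at the minimax rate, without logarithmic loss.
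\end{abstract}

\section{Introduction}

Neurons in the brain, and on the neuromorphic chips modeled after it, communicate through short identical pulses. A pulse carries no amplitude, so the information lies in which neuron fires and when. The speed of sensory processing suggests that individual spike times matter \citep{thorpe}, and the ability to use them is a main motivation for \emph{spiking neural networks} (SNNs), see \citet{maass97}.

\citet{htks} study feedforward SNNs as maps from spike trains to spike trains and ask which maps can be represented, and at what cost. Their neurons are leaky integrators with a threshold and a reset. The weights are the only parameters, and there are no delays. They prove exact representation theorems for functions with finite memory and the \emph{monotone scaling property}, that is, for functions that commute with every increasing change of time. Such a function sees the order of the spikes but not the distances between them. In their results, timing enters through an additional input train that acts as an external clock. Their main constructions use integer weights, and they pose the problem of characterizing the full representational power of real weights.

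In this work we remove the monotone scaling assumption and use no external clock. The network then has a single source of information about time, the decay of its membrane potentials. We determine exactly what can be computed from this source and how expensive it is to approximate the rest.

\subsection{Contributions: Computing with Spike Timing}

\begin{itemize}
\item \textbf{Exact characterization:} Three intrinsic conditions are necessary and sufficient for a function with finite memory to be represented on all inputs (Theorem~\ref{thm:exact}). On inputs with a bounded number of spikes, the same conditions characterize representability without any memory assumption (Corollary~\ref{cor:horizon}). This solves the problem of real weights in these two settings.

\item \textbf{Universal approximation and a dichotomy:} Every measurable function of the past of a stationary input can be approximated (Theorem~\ref{thm:universal}). For functions defined by exponential polynomials and Poisson input, the number of neurons needed for error $\eps$ is either bounded or of exact order $\log^2(1/\eps)/\log\log(1/\eps)$. We obtain the whole trade-off between depth and size (Theorem~\ref{thm:dichotomy}).

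\item \textbf{Every layer counts:} For the comparison of two intervals, each additional layer improves the optimal error by exactly one power of the number of neurons (Theorem~\ref{thm:depth}).

\item \textbf{Optimal rates and classification:} For H\"older smooth decision boundaries we determine the optimal error up to constants, in terms of both neurons and weights (Theorem~\ref{thm:holder}). Empirical risk minimization over SNNs then attains the minimax rate (Theorem~\ref{thm:learning}).
\end{itemize}

We do not characterize exact representability when both the memory of the function and the length of the input are unbounded.

\subsection{Related Work}

Much of the approximation theory of SNNs treats them as maps between vectors, using an encoder and a decoder \citep{neuman,nguyen,biccari}. \citet{dp26} transfer bounds between single-spike and multi-spike networks with a bounded number of spikes per neuron. For maps on spike trains, \citet{mm04} prove universal approximation of fading memory filters by spiking circuits with a separate readout, and \citet{rb14} study restrictions imposed by the architecture. Theorem~\ref{thm:universal} is in the spirit of the former result. To our knowledge, neither an exact characterization nor matching bounds were known for timing-dependent functions in the model of \citet{htks}.

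Exponential time coordinates appear in \citet{mostafa}. For single-spike networks, \citet{dp25} derive approximation lower bounds by counting affine pieces. \citet{smk} and \citet{dep} count such pieces with hyperplane arrangements. For leaky neurons with instantaneous synapses, the latter obtain the order $p^{L(d-1)}$ at width $p$, fixed depth $L$ and $d$ inputs. Our lower bound also counts pieces. It uses in addition a restriction on their orientation and a bottleneck argument, which produces the term $\sqrt{N\log N}$.

Heaviside networks represent precisely the polyhedral piecewise constant functions \citep{khalife}. For SNNs, polyhedrality turns out not to suffice. One missing condition is a bound on alternations along chains, a quantity introduced for Boolean functions by \citet{markov}. Extracting digits layer by layer is a standard technique, developed for Heaviside networks with skip connections by \citet{kong}. In an SNN every neuron experiences the same passage of time, and this replaces the skip connections to the input. Rates for smooth boundaries with ReLU networks are due to \citet{pv}. From \citet{htks} we take the spike counter, the idea of the delay unit, and the method for counting network functions. Our table lookup attains the order of storage found by \citet{lupanov} and uses the permutation idea of \citet{maass94}.

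\subsection{Notation}

We write $\R_+=(0,\infty)$, $[n]=\{1,\dots,n\}$, $a_+=\max(a,0)$ and $\log=\log_2$. Vectors are ordered coordinatewise. The letters $c,C$ denote positive constants that may change between occurrences. Unless stated otherwise, they and the constants in $O$, $\Theta$ and $\asymp$ may depend on the target function or class, the input distribution and the memory coefficient $h$, but not on the network or the time index. We use that $H$ affine functions on $\R^k$ have at most $(2H+1)^k$ sign vectors in $\{-,0,+\}^H$.

\section{Spiking Neural Networks (SNNs)}

\subsection{Neurons and Feedforward Networks}

We use the model of \citet{htks}. A spike train is a subset of $\R_+$ with finitely many points in each bounded interval. An input consists of $d$ spike trains. Let $\tau_1<\tau_2<\dots$ enumerate their union, put $\tau_0=0$, and call $\Delta_n=\tau_n-\tau_{n-1}$ the $n$-th \emph{gap}. The \emph{label} $u_n\subseteq[d]$ is the set of inputs that spike at $\tau_n$. We fix a family $\U$ of admissible labels and consider inputs with labels in $\U$. It may consist of all non-empty subsets of $[d]$, or for instance only of the singletons.

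Fix a memory coefficient $h\in(0,\infty)$. The \emph{drive} $a_n$ of a neuron at step $n$ is the sum of the weights of its presynaptic neurons that spike at $\tau_n$. Starting from $V_0=0$, the neuron evolves by
\begin{equation}\label{eq:model}
Z_n=e^{-\Delta_n/h}V_{n-1}+a_n,\qquad y_n=\one(Z_n>1),\qquad V_n=Z_n\one(0<Z_n\le1).
\end{equation}
It spikes at the times $\tau_n$ with $y_n=1$. Thus the potential is reset to zero after a spike and cannot become negative. A neuron with potential zero is \emph{at rest}.

A feedforward SNN of \emph{depth} $L$ has layers of $p_1,\dots,p_L$ neurons, where $p_L=1$. Each layer receives spikes from the preceding one through arbitrary real weights, and layer $0$ is the input. The number of neurons is $N=p_1+\dots+p_L$. There are no biases, delays, or connections that skip a layer.

\subsection{Timing Rules}

\begin{definition}[Timing rule]
A \emph{timing rule} of order $m\ge1$ is a family $A=(A_u)_{u\in\U^{m+1}}$ of Borel subsets of $\R_+^m$. It defines the function $F_A$ whose output consists of the times $\tau_n$ with $n>m$ and
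\[
(\Delta_{n-m+1},\dots,\Delta_n)\in A_{(u_{n-m},\dots,u_n)}.
\]
\end{definition}

Hence $F_A$ inspects a sliding window of $m+1$ spikes. It has the monotone scaling property only in the special case that each $A_u$ is empty or all of $\R_+^m$. We write $g=(g_1,\dots,g_m)$ for the gaps in a window and introduce the \emph{exponential coordinates}
\[
x_j=\exp\big(-(g_{j+1}+\dots+g_m)/h\big),\qquad j=0,\dots,m.
\]
Then $x_m=1$, and $g\mapsto(x_0,\dots,x_{m-1})$ is a diffeomorphism from $\R_+^m$ onto the open simplex $\Sigma=\{0<x_0<\dots<x_{m-1}<1\}$. We identify the two spaces and take boundaries relative to them.

\section{Representation and Approximation of Timing Rules}

\subsection{Exact Representation}

\begin{definition}\label{def:props}
A set $B\subseteq\R_+^m$
\begin{enumerate}
\item is \emph{polyhedral} if it is a finite Boolean combination of half-spaces in exponential coordinates;
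\item has \emph{bounded alternation} if the number of changes of $\one_B$ along finite chains $g^1\le g^2\le\dots\le g^k$ is bounded;
\item is \emph{right-continuous} if for each $g$ we have $\one_B(g')=\one_B(g)$ for all $g'\ge g$ sufficiently close to $g$.
\end{enumerate}
For $a\in\R^{m+1}\setminus\{0\}$ put $S_i=\sum_{j=0}^ia_jx_j$. The \emph{wall} of $a$ is the relatively closed set
\[
W_a=\{x\in\Sigma:\ S_0\ge0,\ \dots,\ S_{m-1}\ge0,\ S_m=0\}.
\]
\end{definition}

Since
\begin{equation}\label{eq:gradient}
\partial S_m/\partial g_i=-S_{i-1}/h,
\end{equation}
a wall is the part of the hyperplane $\{S_m=0\}$ on which no gap increases $S_m$ to first order.

\begin{theorem}[Exact characterization]\label{thm:exact}
For a timing rule $A$ of order $m$, the following are equivalent.
\begin{enumerate}
\item Some feedforward SNN agrees with $F_A$ on all inputs.
\item Every $A_u$ is polyhedral, right-continuous and of bounded alternation.
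\item Every $A_u$ is right-continuous, and its boundary lies in finitely many walls.
\end{enumerate}
In this case depth $C(1+\log m)$ suffices, with an absolute constant $C$.
\end{theorem}

\begin{corollary}[Inputs of bounded length]\label{cor:horizon}
Let $F$ be a function that spikes only at input spike times, and whose decision at $\tau_n$ depends only on $u_1,\dots,u_n$ and $\Delta_2,\dots,\Delta_n$. Some SNN agrees with $F$ on all inputs with at most $n_0$ spike times if and only if, for all $2\le n\le n_0$ and all labels, the set of $(\Delta_2,\dots,\Delta_n)$ for which $F$ spikes at $\tau_n$ has the three properties of Definition~\ref{def:props}.
\end{corollary}

The proofs are in Section~\ref{sec:proofexact}. Every SNN satisfies the assumptions made on $F$, so they are no restriction. Each of the three conditions reflects one feature of the neuron. Polyhedrality comes from the exponential leak, and right-continuity from the strict threshold. Bounded alternation comes from the non-negativity of the potential: waiting longer can only lower it.

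\subsection{Universal Approximation and a Dichotomy}

\begin{theorem}[Universal approximation]\label{thm:universal}
Let $(u_n,\Delta_n)_{n\in\mathbb Z}$ be a stationary sequence in $\U\times\R_+$ whose terms with $n\ge1$ form the input. Let $Y_n=\Phi((u_{n-k},\Delta_{n-k})_{k\ge0})$ for a measurable $\{0,1\}$-valued function $\Phi$. For every $\eps>0$ there are an SNN and an integer $m$ such that the output satisfies $\PP(y_n\ne Y_n)\le\eps$ for all $n>m$.
\end{theorem}

For quantitative results we use \emph{Poisson input}. The gaps are i.i.d.\ exponential with rate $\rho>0$, and the labels are i.i.d., independent of the gaps, with support $\U$. Let $R_n(f,A)$ be the probability that the network $f$ and $F_A$ disagree at $\tau_n$, and set
\[
\Err_A(L,N)=\inf_f\ \sup_{n>m}R_n(f,A),
\]
where $f$ has depth at most $L$ and at most $N$ neurons.

An \emph{exponential polynomial} is a finite real linear combination of functions $\prod_ig_i^{k_i}e^{\mu_ig_i}$, with integers $k_i\ge0$ and real $\mu_i$. A set is \emph{elementary} if it is a finite Boolean combination of sets $\{P>0\}$ with exponential polynomials $P$. A rule is elementary if all $A_u$ are. This notion does not depend on $h$. Define
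\[
\psi(L,N)=\min\big\{L\log N,\ \sqrt{N\log N}\big\}.
\]

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
For an elementary timing rule $A$, exactly one of the following holds.
\begin{enumerate}
\item Some SNN $f$ satisfies $R_n(f,A)=0$ for all $n$.
\item There are $c,C,L_0,N_0>0$ such that, for all $L\ge L_0$ and $N\ge N_0$,
\[
2^{-C\psi(L,N)}\le\Err_A(L,N)\le2^{-c\psi(L,N)}.
\]
\end{enumerate}
In the second case the lower bound holds for all $L\ge1$, $N\ge2$ and each single $n>m$.
\end{theorem}

The proof is in Section~\ref{sec:proofdich}. We add three comments.
\begin{enumerate}
\item In the second case, the least number of neurons that achieves error $\eps$ is
\[
\Theta\Big(\frac{\log^2(1/\eps)}{\log\log(1/\eps)}\Big).
\]
At fixed depth $L\ge L_0$ it is $\eps^{-\Theta(1/L)}$. Deep networks are therefore exponentially smaller, for every elementary rule that cannot be computed without error.
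\item The two terms in $\psi$ have different origins. A layer can measure $O(\log N)$ new bits of a gap, which gives the first term. The bits measured so far must pass through all later layers, so $b$ bits cost about $b\cdot b/\log N$ neurons. This gives the second term, which depends on the absence of connections that skip layers.
\item The lower bound allows arbitrary real weights and arbitrary potentials at the start of the window. Nothing that the network stores during a long past can improve the rate.
\end{enumerate}

\subsection{A Strict Depth Hierarchy}

For one basic task we find the exact exponent at every depth. There are three inputs, and input $j$ spikes once, at time $\tau_j$. The gaps $g_1=\tau_2-\tau_1$ and $g_2=\tau_3-\tau_2$ are independent and uniform on $(0,1)$. The network should spike at $\tau_3$ if and only if $g_1>g_2$.

\begin{theorem}[Comparing two intervals]\label{thm:depth}
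Every SNN of depth at most $L$ with at most $N$ neurons errs on this task with probability at least $\frac18(1+3N)^{1-L}$. This remains true if each neuron has its own memory coefficient. For each fixed $L\ge1$, the error $O(N^{1-L})$ is attained, with a constant depending on $L$ and $h$.
\end{theorem}

\subsection{Optimal Rates for Smooth Rules}

Let $d=1$, $m\ge2$ and $\beta>0$, and put $k=\lceil\beta\rceil-1$. Consider the functions $\phi:[0,1]^{m-1}\to[0,1]$ whose partial derivatives up to order $k$ are bounded by $1$ and whose derivatives of order $k$ are $(\beta-k)$-H\"older with constant $1$. Let $\mathcal H^\beta$ be the class of the rules
\[
A=\{g\in(0,1)^m:\ g_m\le\phi(g_1,\dots,g_{m-1})\},
\]
and write $\alpha=\beta/(m-1)$.

\begin{theorem}[Optimal approximation rate]\label{thm:holder}
There are $L_0,N_0$ such that, uniformly in $L\ge L_0$ and $N\ge N_0$,
\[
\sup_{A\in\mathcal H^\beta}\Err_A(L,N)\asymp(N^2\log N)^{-\alpha}.
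\]
If the bound on the neurons is replaced by a bound $s\ge N_0$ on the non-zero weights, the rate is $(s\log s)^{-\alpha}$.
\end{theorem}

\section{Examples of Timing Rules}

\begin{itemize}
\item \emph{Bursts and coincidences.} The set $\{g_i+\dots+g_j<t\}=\{x_{i-1}>e^{-t/h}x_j\}$ has all three properties of Definition~\ref{def:props}. These are preserved by Boolean operations, so every Boolean combination of such conditions is exactly representable, for every $h$.

\item \emph{A mismatched time constant.} For $m=2$, the set $\{e^{-(g_1+g_2)/h'}+e^{-g_2/h'}>1\}$ is exactly representable if $h'=h$. If $h'\ne h$, its boundary $x_0^{h/h'}+x_1^{h/h'}=1$ is curved, and the second case of Theorem~\ref{thm:dichotomy} applies. Networks with different memory coefficients thus represent incomparable classes of functions.

\item \emph{A half-plane that is not representable.} For $m=2$, the set $\{x_1-x_0>1/2\}$ is polyhedral. On its boundary $S_0<0<S_1$, so each wall meets this boundary in at most one point. Again the second case applies.

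\item \emph{Rhythms and synaptic filters.} The boundary of $\{g_1>g_2\}$ is the parabola $x_0=x_1^2$, so this rule falls under the second case. More generally, Theorem~\ref{thm:dichotomy} covers all semialgebraic conditions on the gaps, and all conditions $\sum_{j=0}^mw_j\,\zeta(\tau_n-\tau_{n-j})>1$ with a kernel such as $\zeta(t)=te^{-t}$ or $\zeta(t)=e^{-t}-e^{-2t}$.
\end{itemize}

\section{Classification of Spike Trains}

Suppose that an unknown rule $A\in\mathcal H^\beta$ is to be learned from $n$ independent trials. Each trial consists of the first $m+1$ spikes of a Poisson input and of the answer $\one_A(g)$, flipped independently with a fixed probability $\eta<1/2$. A network starts each trial at rest and answers at the last spike. Let $\hat f$ minimize the number of training errors among all SNNs with at most $s$ non-zero weights.

\begin{theorem}[Minimax classification]\label{thm:learning}
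If $s\asymp n^{1/(1+\alpha)}/\log n$, then
\[
\sup_{A\in\mathcal H^\beta}\mathbb E\,R_{m+1}(\hat f,A)\le Cn^{-\beta/(\beta+m-1)}.
\]
No estimator, spiking or not, has a smaller order of worst-case risk.
\end{theorem}

This is the classical rate for boundary estimation \citep{kt93}. The logarithm gained in Theorem~\ref{thm:holder} cancels the logarithm in the complexity of the network class.

\section{Proofs for Main Results}

We first describe what a network can do within one window, and then collect the units used in the constructions. Two technical lemmas are proved in the appendix.

\subsection{The Geometry of One Window}

In this subsection we fix a window, number its steps $0,\dots,m$, and fix its labels as well as the potentials $V_0\in[0,1]$ of all neurons after step $0$. Only $g$ varies. The \emph{word} of a neuron is $(y_1,\dots,y_m)$, and the \emph{pattern} of a layer is the list of the words of its neurons. Put $H=2(m+1)^2$.

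\begin{lemma}[One neuron]\label{lem:neuron}
Fix the drives $a_1,\dots,a_m$ of a neuron and put $a_0=V_0$.
\begin{enumerate}
\item Its word is determined by the signs of the at most $H$ functions
\begin{equation}\label{eq:forms}
\sum_{j=r}^ka_jx_j-\theta x_k,\qquad 0\le r\le k\le m,\quad\theta\in\{0,1\}.
\end{equation}
The word is locally constant outside a union of at most $H$ walls.
\item If $g\le g'$, the word at $g$ is lexicographically at least the word at $g'$. The two words are equal if, in addition, $g'$ is sufficiently close to $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The \emph{status} at step $k$ records which of $Z_k\le0$, $0<Z_k\le1$ and $Z_k>1$ holds. Let $r\in\{0,\dots,k\}$ be minimal with $V_i>0$ for all $r\le i<k$. It is determined by the sign of $V_0$ and the earlier statuses. Since $e^{-g_i/h}=x_{i-1}/x_i$, recursion \eqref{eq:model} gives
\begin{equation}\label{eq:unfold}
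x_kZ_k=\sum_{j=r}^ka_jx_j,\qquad \sum_{j=r}^ia_jx_j=x_iV_i>0\quad(r\le i<k).
\end{equation}
So the status at step $k$ is determined by the signs of the two functions \eqref{eq:forms} with these $r$ and $k$. The first claim follows by induction.

Now let $x$ avoid the walls of all non-zero coefficient vectors in \eqref{eq:forms}. Suppose the statuses before step $k$ are constant near $x$, so that $r$ is as well. If one of the two functions vanishes at $x$, then by \eqref{eq:unfold} all its partial sums are non-negative at $x$. As $x$ lies on none of the walls, its coefficient vector is zero. In every case both signs are constant near $x$, which completes the induction.

(ii) Mark the quantities belonging to $g'$ by a prime. If $V_{k-1}\ge V'_{k-1}\ge0$, then $Z_k\ge Z_k'$ and $y_k\ge y_k'$. If moreover $y_k=y'_k$, then $V_k\ge V'_k$. Hence $y_k>y'_k$ at the first disagreement. Next let $g'\to g$ with $g'\ge g$, and assume inductively that the words eventually agree before step $k$. Then $Z_k'\le Z_k$ and $Z'_k\to Z_k$. Because the threshold is strict, eventually $y'_k=y_k$.
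\end{proof}

\begin{lemma}[A network]\label{lem:network}
For an SNN of depth $L$ with at most $N$ neurons, $N\ge2$, let $B$ be the set of $g$ for which the output spikes at step $m$.
\begin{enumerate}
\item $B$ is polyhedral and right-continuous.
\item Every chain in $\R_+^m$ splits into at most $\prod_{\ell=1}^L(1+(2^m-1)p_\ell)$ intervals on which the patterns of all layers are constant. If all patterns agree at two points $g\le g'$, they are the same at every point between them.
\item The boundary of $B$ lies in at most $2^{C\psi(L,N)}$ walls, where $C$ depends only on $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
The pattern of layer $\ell-1$ takes finitely many values and determines the drives in layer $\ell$. Thus (i) follows from Lemma~\ref{lem:neuron} by induction on $\ell$. On an interval of a chain where the pattern of layer $\ell-1$ is constant, each word in layer $\ell$ is lexicographically monotone and so changes at most $2^m-1$ times. A monotone word that agrees at $g\le g'$ is constant between them. Induction on $\ell$ gives (ii).

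For (iii), let $2^{k_\ell}$ be the number of patterns of layer $\ell$ that occur as $g$ varies, so that $k_0=0$. Given the pattern of layer $\ell-1$, that of layer $\ell$ is determined by the signs of $Hp_\ell$ affine functions on $\R^m$. Also, a pattern consists of $mp_\ell$ bits. Therefore
\[
k_\ell\le k_{\ell-1}+C\log N,\qquad k_\ell\le mp_\ell.
\]
Let $k=\max_\ell k_\ell$ be attained at $\ell_1$. The first inequality gives $k\le CL\log N$. If $k>0$, let $\ell_0$ be the last index before $\ell_1$ with $k_{\ell_0}\le k/2$. Then $\ell_1-\ell_0\ge k/(2C\log N)$, and each of the layers $\ell_0+1,\dots,\ell_1$ has more than $k/(2m)$ neurons. Hence $N\ge k^2/(4Cm\log N)$. Together, $k=O(\psi(L,N))$.

For each neuron and each pattern of the preceding layer, take the walls from Lemma~\ref{lem:neuron}(i). These are at most $HN2^k$ walls. Outside them all patterns are locally constant, by induction on the layers. Since $\log N\le\psi(L,N)$, claim (iii) follows.
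\end{proof}

\subsection{Building Blocks and Proof of Universal Approximation}

We call the binary sequence $(y_n)_n$ produced by a neuron a \emph{signal}.

\paragraph{Gates.} A neuron whose drive never lies in $(0,1]$ stays at rest and spikes exactly when its drive is positive. Weight $2$ therefore copies a signal to the next layer, and weight $2$ from all inputs gives the constant signal $1$, which we copy through all layers. Any threshold gate $\one(w_0+\sum_iw_iy^i>0)$ is then a single neuron: multiply the weights by a constant so that the finitely many positive values of the sum exceed $1$. In particular, every Boolean function of signals needs only two layers. A threshold circuit of depth $D$ with $G$ gates and inputs becomes, by copying, $D$ layers with $O(DG)$ neurons.

\paragraph{Phases.} A neuron with weight $1$ from one signal spikes at every second spike of that signal, and a gate yields the remaining spikes. Let $M$ be the least power of two with $M\ge m+2$. Repeated splitting of the constant signal gives the \emph{phases} $\one(n\equiv r\bmod M)$ in depth $O(\log M)$. This is the counter of \citet[Section~4.1]{htks}. The phases are also copied through all later layers.

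\begin{lemma}[Probes]\label{lem:probe}
Let $k\in[m]$, and let $b^0,\dots,b^k$ be affine functions of $p$ signals of one layer. Consider a neuron that starts at rest and receives the drives $b^0_{n-k},\dots,b^k_n$ at the steps $n-k,\dots,n$. Assume that it never spikes before the last of these steps. Then three further layers produce a signal that tells, for all $n>k$, whether it spikes at step $n$. For fixed $m$, any $q$ such probes need $O(p+q)$ neurons together.
\end{lemma}

\begin{proof}
The first layer computes the products of the signals with the phases. The second layer has one neuron for each residue $r$ modulo $M$. Its drive at step $n$ is $b^j_n$ if $n\equiv r-k+j$ for some $0\le j\le k$, and $-1$ otherwise. This is a linear function of the first layer. Since $M\ge k+2$, any two runs of $k+1$ drives are separated by a drive $-1$, which puts the neuron at rest without a spike. At a step $n>k$, only the neuron with $r\equiv n$ can spike, and it gives the required answer. The third layer takes the disjunction.
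\end{proof}

The drives $(y,0,\dots,0,1)$ delay a signal $y$ by $k$ steps, with output zero for $n\le k$. In particular, $\one(n>m)$ is available. We always take the conjunction of the final output with this signal, so the values of the other probes during start-up do not matter.

\begin{lemma}[Reading the gaps]\label{lem:read}
Fix $m$, and let $t,\kappa\ge1$ be integers. There are $O(t)$ layers with $O(t2^\kappa+t^2\kappa)$ neurons in total that output, at each step $n>m$, the labels of the window and the binary digits of the multiples $\hat\lambda_i$ of $2^{-t\kappa}$ satisfying
\[
\hat\lambda_i<\lambda_i:=e^{-g_i/h}\le\hat\lambda_i+2^{-t\kappa},\qquad i\in[m].
\]
\end{lemma}

\begin{proof}
By using delays, it suffices to treat $\lambda=\lambda_m$. If $\vartheta$ is an affine function of available signals, the probe with drives $(1,1-\vartheta)$ computes $\one(\lambda>\vartheta)$. Put $D=2^\kappa$ and $\gamma_0=0$. Suppose that we have the digits of the multiple $\gamma_{i-1}$ of $D^{1-i}$ with $\gamma_{i-1}<\lambda\le\gamma_{i-1}+D^{1-i}$. Compute
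\begin{equation}\label{eq:digits}
b_{ij}=\one(\lambda>\gamma_{i-1}+jD^{-i}),\quad j\in[D-1],\qquad\text{so that}\quad\gamma_i=\gamma_{i-1}+D^{-i}\sum_jb_{ij}.
\end{equation}
Since $b_{ij}$ is non-increasing in $j$, every function of $\sum_jb_{ij}$ is affine in these bits. Each of the $\kappa$ new digits is therefore one gate. Each of the $t$ stages has four layers of width $O(D+t\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
The digits in Lemma~\ref{lem:read} determine a gap. Hence the labels and the digits of all gaps up to step $n$ generate the $\sigma$-field of the past. The event $\{Y_n=1\}$ thus differs with probability at most $\eps$ from an event that depends on finitely many of them. By stationarity the same Boolean function works for all $n$. Apply it to the output of Lemma~\ref{lem:read}.
\end{proof}

\subsection{Proof of the Exact Characterization}\label{sec:proofexact}

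The \emph{essential boundary} $\partial_eB$ consists of the points all of whose neighborhoods meet both $B$ and its complement in sets of positive measure. On a connected open set that avoids $\partial_eB$, the function $\one_B$ is almost everywhere constant. For a right-continuous set, $\partial_eB$ is the ordinary boundary. Two right-continuous sets that agree almost everywhere are equal.

A neuron cannot in general evaluate the sign of $S_m$, because negative partial sums are cut off at zero. The next proof shows that the truncated sums carry enough information.

\begin{proposition}\label{prop:walls}
If every $\partial_eA_u$ lies in finitely many walls, there is a rule $A'$ with $A'_u=A_u$ almost everywhere such that an SNN of depth at most $C(1+\log m)$, with $C$ absolute, agrees with $F_{A'}$ on all inputs.
\end{proposition}

\begin{proof}
For one wall $W_a$, define $Q_{-1}=0$ and
\[
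Q_k=(Q_{k-1})_++a_kx_k,\qquad \sigma_k=\one(Q_k>0),\qquad k=0,\dots,m.
\]

\emph{Step 1: The bits can be computed.} The bit $\sigma_0$ is constant. For $k\ge1$ put $\xi=1/\|a\|_1$ and use the probe with drives $\xi a_0,\dots,\xi a_{k-1},1+\xi a_k$. By induction, $Z_i=\xi Q_i/x_i\le1$ for $i<k$, and $Z_k=1+\xi Q_k/x_k$. So the probe returns $\sigma_k$ at step $k$ of the window. Delay it by $m-k$ steps.

\emph{Step 2: The level sets of $(\sigma_0,\dots,\sigma_m)$ are convex, and their interiors avoid $W_a$.} Given $\sigma_0,\dots,\sigma_{k-1}$, we have $Q_k=\sum_{j=r_k}^ka_jx_j$, where $r_k-1$ is the last index before $k$ with bit zero, and $r_k=0$ if there is none. Each level set is thus defined by linear inequalities and is convex.

Suppose that an interior point $x$ of a level set lies on $W_a$. Then $Q_k(x)=S_k(x)\ge0$ for all $k$, and $\sigma_m=0$. If $\sigma_k=0$, the affine function $\sum_{j=r_k}^ka_jx_j$ is non-positive near $x$ and zero at $x$. It therefore vanishes identically, which means $a_{r_k}=\dots=a_k=0$. The blocks $\{r_k,\dots,k\}$ with $\sigma_k=0$ cover $\{0,\dots,m\}$. Hence $a=0$, a contradiction.

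\emph{Step 3: Output.} Compute these bits for all walls, and compute the labels of the window by delays. The joint level sets of all bits are convex. Their interiors are connected, avoid every $\partial_eA_u$, and cover $\Sigma$ up to a null set. So $\one_{A_u}$ agrees almost everywhere with a Boolean function of the bits. Let the network output this function, selected according to $u$. Apart from the phases, the construction has a bounded number of layers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(i)$\Rightarrow$(ii). Apply Lemma~\ref{lem:network}(i) and (ii) to the first $m+1$ spikes. The potentials after the first spike depend only on its label.

(ii)$\Rightarrow$(iii). Let $B=A_u$, and take a finite hyperplane arrangement that defines it. Then $\partial B=\partial_eB$ is the union of the closures of those facets that separate an open cell inside $B$ from an open cell outside $B$. Let such a facet lie in $\{S_m=0\}$, with coefficient vector $a$.

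Suppose that at some point in its relative interior two of $S_0,\dots,S_{m-1}$ have strictly opposite signs. By \eqref{eq:gradient}, some vector with strictly positive entries is then tangent to the facet in gap coordinates. So the facet contains a short curve that increases strictly in every gap. Choose any number of points on this curve and move them slightly, to alternating sides of the facet. They still form a chain, which contradicts bounded alternation. Hence the facet lies in the closed set $W_a\cup W_{-a}$.

(iii)$\Rightarrow$(i). Take $A'$ from Proposition~\ref{prop:walls}. By the first implication, $A_u'$ is right-continuous. Since $A_u$ is too, $A_u'=A_u$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:horizon}]
Necessity is Lemma~\ref{lem:network} with $m=n-1$. For sufficiency, the decision at step $1$ is a Boolean function of the label, and for $2\le n\le n_0$ the decision at step $n$ is given by a representable rule of order $n-1$. The signal that spikes only at step $n$ is the difference of two delays of the constant signal. Take its conjunction with the $n$-th decision, and then the disjunction over $n\le n_0$.
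\end{proof}

\subsection{Proof of the Dichotomy}\label{sec:proofdich}

We use the following sublevel estimate, see \citet{ccw}. If $j\ge1$ and a $C^j$ function $q$ satisfies $|q^{(j)}|\ge\nu>0$ on an interval $I$, then
\begin{equation}\label{eq:sublevel}
\operatorname{vol}\{t\in I:|q(t)|\le\delta\}\le C_j(\delta/\nu)^{1/j}.
\end{equation}
We also use that the real field with exponentiation is o-minimal \citep{wilkie}. Consequently, given finitely many sets definable in it, there is a partition of $\R^m$ into finitely many definable connected $C^2$ submanifolds, called cells, such that each given set is a union of cells. Moreover $\dim(\overline\Gamma\setminus\Gamma)<\dim\Gamma$ for each cell $\Gamma$, see \citet[Chapters~4 and~7]{vdd}.

\begin{lemma}[Few walls give a poor fit]\label{lem:fit}
Let $B$ be elementary, and suppose that $\partial_eB$ does not lie in finitely many walls. Then there is $c>0$ such that $\PP(g\in B\triangle B')\ge cK^{-2}$ for every $K\ge1$ and every set $B'$ whose boundary lies in $K$ walls.
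\end{lemma}

\begin{proof}
We work in exponential coordinates. The set $B$ is definable, and so is $\partial_eB$, because a definable set has positive measure exactly when it has an interior point. If $m=1$, then $\partial_eB$ is finite and every point is a wall. Hence $m\ge2$.

\emph{Step 1: A bad piece of the boundary.} Partition $\Sigma$ into cells compatibly with $B$ and $\partial_eB$. Let $E$ be the closure of the union of the cells of dimension at most $m-2$ and of the sets $\overline\Gamma\setminus\Gamma$ for the cells $\Gamma$ of dimension $m-1$. Then $\dim E\le m-2$, so removing $E$ leaves any open ball connected. A ball that meets $\partial_eB$ at most within $E$ therefore does not meet it at all. It follows that $\partial_eB$ is the union of the closures of the $(m-1)$-dimensional cells that it contains.

Since walls are closed, one of these cells, say $\Gamma$, does not lie in finitely many walls. As $\Gamma$ is connected and $E\cap\Gamma$ is nowhere dense in $\Gamma$, there is a point $x^*\in\Gamma\setminus E$ such that either
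\begin{enumerate}[label=(\alph*)]
\item the second fundamental form of $\Gamma$ at $x^*$ is non-zero, or
\item $\Gamma$ lies in a hyperplane $\{\sum_ja_jx_j=0\}$, and $x^*\notin W_a\cup W_{-a}$.
\end{enumerate}
Choose orthonormal coordinates $(y,z)\in\R^{m-1}\times\R$ centered at $x^*$ in which $\Gamma$ is locally the graph of a $C^2$ function $\phi$ on a small closed cube $Y$, with $\nabla\phi(0)=0$. No other cell of dimension less than $m$ comes near $x^*$. So locally one side of the graph lies in $B$ and the other in its complement.

\emph{Step 2: One wall is close to a small part of this piece.} We claim that, for $Y$ small enough, all walls $W$ and all small $\delta$ satisfy
\begin{equation}\label{eq:near}
\operatorname{vol}\{y\in Y:\operatorname{dist}((y,\phi(y)),W)\le\delta\}\le C\sqrt\delta.
\end{equation}
Let $W$ lie in the hyperplane $\langle v,y\rangle+wz+\gamma=0$, where $|v|^2+w^2=1$. The set in \eqref{eq:near} is contained in $\{|q|\le\delta\}$ for $q(y)=\langle v,y\rangle+w\phi(y)+\gamma$. By \eqref{eq:sublevel} and Fubini's theorem, it suffices to bound some $|\partial_jq|$ or $|\partial_j^2q|$ from below on $Y$, uniformly over the walls for which that set is non-empty.

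In case (a), choose the coordinates and $Y$ so that $|\partial_1^2\phi|\ge c$ and $|\nabla\phi|\le1/(4\sqrt m)$ on $Y$. If $|w|\ge1/2$, then $|\partial_1^2q|\ge c/2$. Otherwise $|v_j|\ge1/(2\sqrt m)$ for some $j$, and $|\partial_jq|\ge1/(4\sqrt m)$.

In case (b) we have $\phi=0$. There is $r>0$ such that every wall within distance $r$ of $x^*$ has $|v|\ge r$. If not, there would be walls with $v\to0$ that contain points tending to $x^*$. After positive rescaling, their coefficient vectors would converge along a subsequence to $a$ or $-a$. Passing to the limit in the inequalities that define a wall would give $x^*\in W_a\cup W_{-a}$. So for small $Y$ and $\delta$, each relevant wall has $|\partial_jq|\ge r/\sqrt m$ for some $j$. This proves \eqref{eq:near}.

\emph{Step 3: Conclusion.} Take $\delta=c_0K^{-2}$ with $c_0$ small. The $K$ sets in \eqref{eq:near} then cover at most half of $Y$. For every other $y$, the segment $\{y\}\times[\phi(y)-\delta,\phi(y)+\delta]$ meets none of the walls, so $\one_{B'}$ is constant on it. Half of this segment therefore lies in $B\triangle B'$. These half-segments have total volume at least $\delta\operatorname{vol}(Y)/2$, and the density of $x$ is bounded below near $x^*$.
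\end{proof}

The upper bound relies on two lemmas that are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:small}
For a non-zero exponential polynomial $P$ and independent exponential gaps, $\PP(|P(g)|\le\delta)\le C\delta^c$ for all $\delta>0$.
\end{lemma}

\begin{lemma}\label{lem:arith}
For an exponential polynomial $P$ there is a constant $C_1$ with the following property. For each integer $b\ge2$, some threshold circuit maps the first $C_1b$ digits of $\lambda_1,\dots,\lambda_m$ to a bit that equals $\one(P(g)>0)$ whenever $g\in(0,b]^m$ and $|P(g)|>2^{-b}$. The circuit can be chosen
\begin{enumerate}[label=(\alph*)]
\item with constant depth and $b^{O(1)}$ gates, or
\item with depth $(\log 2b)^{O(1)}$ and $b(\log 2b)^{O(1)}$ gates.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
If every $\partial_eA_u$ lies in finitely many walls, Proposition~\ref{prop:walls} gives the first case. Assume that this fails for some $u$.

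\emph{Lower bound.} Fix $f$ and $n>m$. Condition on the input up to step $n-m$ and on the event that the window has labels $u$, which has a fixed positive probability. This determines all potentials at the start of the window, while its gaps remain independent and exponential. Lemmas~\ref{lem:network}(iii) and~\ref{lem:fit} give $R_n(f,A)\ge2^{-C\psi(L,N)}$. In particular, the first case does not hold.

\emph{Upper bound.} Apply Lemma~\ref{lem:read} with
\[
\kappa=\lfloor\tfrac14\log N\rfloor,\qquad t=\big\lfloor c_0\min\{L,\sqrt{N/\log N}\}\big\rfloor.
\]
It uses depth $O(c_0L)$ and $O(N^{3/4}+c_0^2N)$ neurons. For small $c_0$ and large $L_0,N_0$, we have $t\ge1$, and at most half of the layers and neurons are used. We obtain $t\kappa\asymp\psi(L,N)$ digits of each $\lambda_i$.

Put $b=\lfloor t\kappa/C_1\rfloor$, and apply Lemma~\ref{lem:arith} to the finitely many non-zero exponential polynomials that define $A$. Let $C_2$ be a large constant. If $L\ge(\log N)^{C_2}$, version (b) takes at most $L/4$ layers and $\sqrt N(\log N)^{O(1)}$ neurons. Otherwise $b\le(\log N)^{C_2+1}$, and version (a) takes constant depth and $(\log N)^{O(1)}$ neurons. A fixed Boolean function of the resulting bits and the labels gives the output. For large $L_0,N_0$ the network has depth at most $L$ and at most $N$ neurons. It can err only if some gap exceeds $b$ or some $|P(g)|$ is at most $2^{-b}$. By Lemma~\ref{lem:small},
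\[
R_n(f,A)\le me^{-\rho b}+C2^{-cb}\le2^{-c'\psi(L,N)}\qquad\text{for all }n>m.\qedhere
\]
\end{proof}

\subsection{Proof of the Depth Hierarchy}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
\emph{Lower bound.} The proofs of Lemmas~\ref{lem:neuron}(ii) and~\ref{lem:network}(ii) do not use that the neurons share a memory coefficient. Apply the latter, with $m=2$, to the chain $\{(t,t):0<t<1\}$. It splits $(0,1)$ into $K\le4(1+3N)^{L-1}$ intervals $I$. Every point of $I\times I$ lies between two points of its diagonal, so the output is constant on $I\times I$. It is therefore wrong on half of this square. By the Cauchy--Schwarz inequality, the error is at least $\frac12\sum_I\operatorname{vol}(I)^2\ge1/(2K)$.

\emph{Upper bound.} Write signals and drives as triples of their values at $\tau_1,\tau_2,\tau_3$. Every hidden layer copies the three inputs, so all constant triples are available as drives. For an integer $D\ge2$, define $b_{ij}$ and $\gamma_i$ by \eqref{eq:digits} with $\lambda=\lambda_1$. We construct the hidden layers so that $(0,b_{ij},0)$ and $(0,0,b_{ij})$ are fixed linear combinations of the signals of layer $\ell$, for all $i\le\ell$ and $j\in[D-1]$. The same then holds for $(0,\gamma_\ell,0)$ and $(0,0,\gamma_\ell)$. For $\ell=0$ there is nothing to do.

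Layer $\ell$ reproduces the triples with $i<\ell$ by using twice each triple as a drive. For $j\in[D-1]$ put $\vartheta=\gamma_{\ell-1}+jD^{-\ell}<1$, and add two neurons with the drives
\[
(1,\,1-\vartheta,\,-1)\qquad\text{and}\qquad(1,\,1-\vartheta,\,1).
\]
Both spike at $\tau_2$ if and only if $b_{\ell j}=1$. If they do not, their potential remains positive. Their signals are thus $(0,b_{\ell j},0)$ and $(0,b_{\ell j},1-b_{\ell j})$. Together with $(0,0,1)$ these span the required triples.

The output neuron, in layer $L$, has the drive $(0,1,1-\gamma_{L-1})$. It spikes at $\tau_3$ if and only if $\lambda_2>\gamma_{L-1}$, while the correct condition is $\lambda_2>\lambda_1$. An error requires $|\lambda_1-\lambda_2|\le D^{1-L}$, which has probability $O(D^{1-L})$. The network has $O(L^2D)$ neurons, so for fixed $L$ we can take $D\asymp N$.
\end{proof}

\subsection{Proofs for Smooth Rules and Classification}

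\begin{lemma}[Table lookup]\label{lem:table}
Let $T\ge2$ be a power of two. Every function $w:[T]^2\to\{0,\dots,T-1\}$, with arguments and values in binary, is computed by a threshold circuit of constant depth with $O(T)$ gates.
\end{lemma}

\begin{proof}
Given $(i,j)$, compute the $2T$ indicators of the values of $i$ and of $j$. Any function of $i$ alone, or of $j$ alone, is linear in them. For each $i$ choose a permutation $\pi_i$ of $[T]$ such that $k\mapsto w(i,\pi_i(k))$ is non-decreasing. For each $k$, three gates test whether $\pi_i(k)-j=0$. This gives the indicators of the value of $k^*=\pi_i^{-1}(j)$. For $v\in[T-1]$,
\[
w(i,j)\ge v\quad\Longleftrightarrow\quad k^*>|\{j':w(i,j')<v\}|,
\]
which is one gate. Each digit of $w(i,j)$ is affine in these $T-1$ bits.
\end{proof}

\begin{lemma}[Counting]\label{lem:count}
Let $d=1$. Let $\mathcal B_s$ be the class of the sets $B$ in Lemma~\ref{lem:network}, for all networks with at most $s$ non-zero weights and all initial potentials. On any $J$ points, $\mathcal B_s$ has at most $(2sJ)^{Cs}$ traces.
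\end{lemma}

\begin{proof}
We follow the proof of Theorem~6.5 of \citet{htks} and treat the initial potentials as parameters. Discard the neurons without a path to the output. At most $s+1$ remain, and there are at most $(2s)^{Cs}$ possible graphs. Go through the neurons of one graph in topological order. Given the words of its predecessors at the $J$ points, the words of a neuron with $s_v$ incoming weights are determined by the signs of $HJ$ functions \eqref{eq:forms}. These are affine in its weights and its initial potential. So there are at most $(2HJ+1)^{s_v+1}$ possibilities, and $\sum_v(s_v+1)\le2s+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
Put $q=m-1$. A network with $N$ neurons has at most $(N+1)^2$ weights. It thus suffices to prove the upper bound for neurons and the lower bound for weights.

\emph{Upper bound.} In the coordinates $\lambda_i=e^{-g_i/h}$, the rule reads $\lambda\in(e^{-1/h},1)^m$ and $\lambda_m\ge\varphi(\lambda_1,\dots,\lambda_q)$. The function $\varphi$ has bounded $\beta$-H\"older norm, and we extend it to $[0,1]^q$ with a bounded norm. For an even integer $\iota$ put $T=2^{\iota q/2}$, and divide $(0,1]^q$ into $T^2$ half-open cubes of side $2^{-\iota}$. On the cube with lower corner $z$,
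\[
\varphi(z+2^{-\iota}y)=P_z(y)+T^{-2\alpha}\omega_z(y),\qquad y\in[0,1]^q.
\]
Here $P_z$ is the Taylor polynomial of degree $\lceil\beta\rceil-1$, with bounded coefficients, and $\omega_z$ lies in a fixed $\beta$-H\"older ball.

This ball has a $\delta$-net in the supremum norm with at most $\exp(C\delta^{-1/\alpha})$ elements \citep{kt61}. Choose $\delta\asymp(\log T)^{-\alpha}$ so that this number is at most $\sqrt T$, and put $\eps=T^{-2\alpha}\delta$. Up to an error $O(\delta)$, each element of the net can be replaced by a function that is constant on each of $(\log T)^{O(1)}$ dyadic subcubes, with values of $O(\log T)$ bits. Round the coefficients of $P_z$ to accuracy $\eps$. On each cube, $\varphi$ is now described up to $O(\eps)$ by $O(\log T)$ bits, namely the coefficients and the index of an element of the net.

The network has four parts, each of constant depth. First, Lemma~\ref{lem:read} with $2^\kappa=T$ and a large constant $t$ reads each $\lambda_i$ to accuracy $2^{-\iota}\eps$, and finely enough to identify the cube and the subcube. Second, a bounded number of tables from Lemma~\ref{lem:table} return the description belonging to the cube. Third, a disjunctive normal form with $\sqrt T(\log T)^{O(1)}$ gates returns the value of the net element on the subcube. Fourth, the approximation of $\varphi$ is a polynomial of bounded degree in $O(\log T)$ available bits. We compute its monomials and compare it with $\hat\lambda_m$ by one gate. Further gates check that $\hat\lambda_i>e^{-1/h}$ for all $i$.

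In total there are $O(T)$ neurons. Errors occur only within vertical distance $O(\eps)$ of the graph of $\varphi$, or within distance $\eps$ of the faces of $(e^{-1/h},1)^m$. The density of $\lambda$ is bounded there, so $R_n=O(\eps)=O((T^2\log T)^{-\alpha})$ for all $n>m$. Take $T\asymp N$.

\emph{Lower bound.} Let $J$ be a $q$-th power, and divide $[0,1]^q$ into $J$ equal cubes. On the $j$-th cube place a rescaled copy $\phi_j$ of a fixed smooth non-negative bump, of height $cJ^{-\alpha}$. For small $c$, each function $\frac12+\sum_j\sigma_j\phi_j$ with $\sigma\in\{0,1\}^J$ defines a rule $A^\sigma\in\mathcal H^\beta$. The sets
\[
D_j=\{g\in(0,1)^m:\ \tfrac12<g_m\le\tfrac12+\phi_j(g_1,\dots,g_q)\}
\]
are disjoint and have probability $\asymp J^{-1-\alpha}$, and $\one_{A^\sigma}=\sigma_j$ on $D_j$.

Suppose that for each $\sigma$ some network with at most $s$ non-zero weights has $R_n\le c_0J^{-\alpha}$ at some step $n>m$. Fixing a suitable past gives $B^\sigma\in\mathcal B_s$ with $\PP(g\in A^\sigma\triangle B^\sigma)\le c_0J^{-\alpha}$. Draw one point from the conditional law of $g$ on each $D_j$. For small $c_0$, the expected Hamming distance between $\sigma$ and the trace of $B^\sigma$ on these points is at most $J/8$. By Markov's inequality and averaging, for some choice of the points at least half of all $\sigma$ lie within distance $J/4$ of a trace of $\mathcal B_s$. A Hamming ball of this radius contains at most $2^Je^{-J/8}$ points. Lemma~\ref{lem:count} gives $\frac12e^{J/8}\le(2sJ)^{Cs}$. This is false for a suitable $J\asymp s\log s$, which proves the lower bound.
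\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
We use the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem~5.1]{bbl} in the following form. Suppose that a class of events has at most $\Pi$ traces on $2n$ points, and let $\xi>0$. With probability at least $1-\delta$, the empirical frequency of every event $E$ in the class differs from $\PP(E)$ by at most $\xi\PP(E)+C_\xi\log(8\Pi/\delta)/n$.

Write $R(f)=R_{m+1}(f,A)$. Consider the events that $f$ disagrees with $A$ and the answer is not flipped, and that $f$ disagrees with $A$ and the answer is flipped. They have probabilities $(1-\eta)R(f)$ and $\eta R(f)$. The difference of their empirical frequencies is the training error rate of $f$ minus that of $A$. By Lemma~\ref{lem:count}, $\log\Pi\le Cs\log n$. Taking $\xi=(1-2\eta)/2$ and using that $\hat f$ is a minimizer, we get
\[
R(\hat f)\le3\inf_fR(f)+C\,\frac{s\log n+\log(1/\delta)}n
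\]
with probability at least $1-\delta$. Integrating over $\delta$ and applying Theorem~\ref{thm:holder} gives
\[
\mathbb E\,R(\hat f)\le C(s\log s)^{-\alpha}+C\,\frac{s\log n}n\le Cn^{-\alpha/(1+\alpha)}=Cn^{-\beta/(\beta+m-1)}.
\]

For the lower bound, take $A^\sigma$ as above with uniformly random $\sigma$, and choose $J\asymp n^{1/(1+\alpha)}$ such that $c/n\le\PP(g\in D_j)\le1/(2n)$. With probability at least $1/2$ no trial falls into $D_j$, and on this event the data are independent of $\sigma_j$. Every estimator therefore has expected risk at least $\frac14\sum_j\PP(g\in D_j)\ge cJ/n\asymp n^{-\alpha/(1+\alpha)}$.
\end{proof}

\appendix
\section{Proofs for Auxiliary Statements}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
There is a space $\mathcal V$, spanned by the functions $t^ke^{\mu t}$ with $k\le k_0$ and $\mu$ in a finite set, such that $P$ is a sum of products $q_1(g_1)\cdots q_m(g_m)$ with $q_i\in\mathcal V$. It is the solution space of a linear differential equation with constant coefficients of order $D=\dim\mathcal V$.

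For $q\in\mathcal V$ put $\nu(t)=\max_{j<D}|q^{(j)}(t)|$. Then $\|q\|=\nu(0)$ is a norm. The differential equation gives $\nu(t)\ge e^{-Ct}\|q\|$ for $t\ge0$, and $|q^{(j+1)}|\le C\nu(t)$ on $[t,t+1]$ for $j<D$. So there is $t_0>0$, depending only on $\mathcal V$, such that on each interval $[t,t+t_0]$ some derivative of order less than $D$ is at least $\nu(t)/2$ in absolute value. For $q\ne0$, estimate \eqref{eq:sublevel} shows that $\{|q|\le\delta\|q\|\}$ has measure at most $C\min\{1,\delta e^{Ct}\}^{1/D}$ in this interval. If the derivative has order zero, the same bound holds because the set is empty unless $\delta e^{Ct}\ge1/2$. The bound is at most $C(\delta e^{Ct})^c$ for every $0<c\le1/D$. For small $c$ we can sum it against the exponential density, and obtain
\begin{equation}\label{eq:onedim}
\PP\big(|q(g_m)|\le\delta\|q\|\big)\le C\delta^c\qquad\text{uniformly in }q\in\mathcal V\setminus\{0\}.
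\end{equation}
This settles $m=1$.

For $m>1$, write $P=\sum_jP_j(g_1,\dots,g_{m-1})e_j(g_m)$ in a basis $(e_j)$ of $\mathcal V$, with $P_1\ne0$. By induction, $|P_1|>\sqrt\delta$ outside an event of probability $C\delta^c$. If $|P_1|>\sqrt\delta$, then $P(g_1,\dots,g_{m-1},\cdot)$ has norm at least $c\sqrt\delta$. Applying \eqref{eq:onedim} conditionally on $g_1,\dots,g_{m-1}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:arith}]
For $g\in(0,b]^m$ we have $\lambda_i\ge2^{-O(b)}$, and all terms of $P$ and their derivatives with respect to $\lambda$ are bounded by $2^{O(b)}$. It thus suffices to compute $g_i=-h\ln\lambda_i$, the factors $g_i^k$ and $e^{\mu g_i}$, and then $P$, with $O(b)$ bits throughout. After scaling by powers of two, this takes a bounded number of additions, multiplications, shifts, and evaluations of $\ln$ on $[1/2,1]$ and of $\exp$ on $[0,1]$. Real constants are rounded and built into the circuit.

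For (a), evaluate $\ln$ and $\exp$ by $O(b)$ terms of their Taylor series. Sums and products of $O(b)$ integers with $b^{O(1)}$ bits have threshold circuits of constant depth and polynomial size \citep{hab}.

For (b), the algorithms of \citet{brent}, based on the arithmetic-geometric mean and Newton's method, evaluate $\ln$ and $\exp$ to $O(b)$ bits by $(\log 2b)^{O(1)}$ additions, multiplications and shifts of $O(b)$-bit numbers. Each of these operations has Boolean circuits of size $b(\log 2b)^{O(1)}$ and depth $O(\log 2b)$. For multiplication this is the theorem of \citet{ss}.
\end{proof}

\end{document}
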